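\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\FT}{\mathcal{FT}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Universality of the intersection of two tree-based tensor formats}
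\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper \emph{`Geometry of tree-based tensor formats in tensor Banach spaces'} by Falc\'o, Hackbusch and Nouy studies intersections of Tucker manifolds whose partitions come from one tree. We show that a second tree makes these intersections as complicated as arbitrary algebraic sets. For every system of integer polynomial equations, with solution set $X$, we construct two trees of depth two, with ranks at most three and order $d$ linear in the size of the system, such that the tensors having both tree-based ranks are classified by $X$ up to changes of bases. In tensor Banach spaces, under the usual assumptions on the norm, the intersection retracts onto $X$ and is locally the product of $X$ with a Banach space. Hence the compatibility of two tree-based ranks depends on the field, and over $\mathbb{R}$ it is $\exists\mathbb{R}$-hard to decide. Compatible ranks can also force a singular value that is doubly exponentially small in $d$. Such a classification is impossible with one tree, or with ranks at most two.
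\end{abstract}

\noindent\emph{2020 AMS Subject Classifications:} 15A69, 46B28, 14P05, 68Q17.

\noindent\emph{Key words:} Tensor spaces, Tree-based tensors, Admissible ranks, Universality, Existential theory of the reals.

\section{Introduction}

Many numerical methods for high-dimensional problems work on a set of tensors for which the ranks of some matricisations are fixed. Before optimising or integrating a differential equation on such a set, one has to know that it is non-empty, that it is smooth, and what its tangent spaces are.

Let $D$ be a set of $d$ indices and $\bV_D=\bigotimes_{j\in D}V_j$. Fixing the rank of a tensor at every block of a partition of $D$ defines a manifold of tensors in Tucker format \cite{FHN19}. Fixing the rank $r_\alpha$ at every vertex $\alpha$ of a dimension partition tree $T_D$ defines the set $\FT_{\mathfrak r}(\bV_D,T_D)$. Falc\'o, Hackbusch and Nouy \cite{FHN} write this set as an intersection of Tucker manifolds, one for each level of the tree, and describe it as a Banach manifold whose tangent spaces are the intersections of the Tucker tangent spaces. For finite dimensions see \cite{HRS,UV}, and for the equations of the corresponding varieties see \cite{HCSS}. Whether the set is non-empty is decided by simple inequalities between neighbouring ranks, by a theorem of Carlini and Kleppe \cite{CK}.

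The description by intersections makes sense for partitions that do not come from a single tree, and one may ask how much of the theory extends. In this paper we consider the first new case,
\begin{equation}\label{F}
\cF=\FT_{\mathfrak r}(\bV_D,T_D)\cap\FT_{\mathfrak r'}(\bV_D,T'_D),
\end{equation}
where both trees have depth two. This is an intersection of three Tucker manifolds, one of which fixes the ranks at the leaves. We prove that these sets are universal. Let $X$ be the solution set of a system of polynomial equations with integer coefficients. We construct trees and ranks such that, over every field of characteristic zero and whenever all $\dim V_j\ge2$,
\[
\cF\Big/\prod_{j\in D}\mathrm{GL}(V_j)\;\cong\;X .
\]
The order $d$ is linear in the size of the system, and everything else is bounded. All leaves have rank two. The sons of the roots have at most three elements, and their ranks are two in the first tree and two or three in the second. In a tensor Banach space whose norm makes the tensor product continuous and is not weaker than the injective norm, $\cF$ retracts onto $X$ and is locally the product of $X$ with a Banach space. Neither the number of trees nor the rank three can be lowered.

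It follows that some ranks are attained by a complex tensor and by no real one. Deciding whether $\cF\ne\emptyset$ over $\mathbb{R}$ is hard for the existential theory of the reals, and for binary trees with ranks at most six it is complete for that class. We also give two quantitative examples in Euclidean spaces, in which $\cF$ is a non-empty manifold. In the first, the two formats contain curves that leave $\cF$ and agree to order $2^{cd}$. In the second, every unit tensor in $\cF$ has a non-zero singular value at most $2^{-2^{cd}}$ at a vertex of one of the trees. One tree with admissible ranks at most three always allows the lower bound $3^{-9d}$.

The ranks that a tensor can have at several overlapping sets have been studied through inequalities \cite{CHLW,SCSH}, and formats on two trees have been compared through inclusions \cite{BBM,GH}. We are not aware of an earlier universality or $\exists\mathbb{R}$-hardness result for such ranks. The closest results for tensors are due to Shitov \cite{Shitov} and to Schaefer and \v Stefankovi\v c \cite{SS}. They concern the tensor rank of a given tensor, so the equations are stored in the entries and the rank is unbounded. Here no tensor is given, and the equations are stored in the way the two trees overlap.

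Our model is Mn\"ev's universality theorem for point configurations \cite{Mnev}, see also \cite{LV,KMM}, and we use the same classical constructions of von Staudt. The operators of Section~\ref{sec:alg} are those that define the centroid of a tensor \cite{BMW,JLP}, and the normal form is a vector-valued W state \cite{DVC}. The new step is to show that rank conditions on blocks of at most three indices force \emph{every} tensor in $\cF$ to come from a point configuration, with no degenerate solutions.

The paper is organised as follows. Section~\ref{sec:prelim} fixes notation and treats one tree and ranks at most two. In Section~\ref{sec:trees} we construct the trees. Section~\ref{sec:alg} relates the tensors in $\cF$ to commutative algebras. The main theorems and the lower bounds are proved in Section~\ref{sec:geo}. The proofs do not use the atlas of \cite{FHN}.

\section{Preliminary results}\label{sec:prelim}

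Unless stated otherwise, $\K$ is any field of characteristic zero. For $\alpha\subset D$ put $\bV_\alpha=\bigotimes_{j\in\alpha}V_j$. The \emph{minimal subspace} $U_\alpha^{\min}(\bv)\subset\bV_\alpha$ of $\bv\in\bV_D$ consists of the contractions of $\bv$ with the linear functionals on $\bV_{D\setminus\alpha}$. Its dimension $r_\alpha(\bv)$ is the rank of the matricisation of $\bv$ at $\alpha$. We write $U_\alpha$ when the tensor is clear, and $U_j$ for $U_{\{j\}}$. An operator on some of the factors is extended by the identity on the others. We use the following facts (see \cite[Chapter 6]{Hackbusch}).
\begin{enumerate}
\item[i)] $\bv\in U_\alpha\otimes\bV_{D\setminus\alpha}$ and $U_\alpha\subset\bigotimes_{j\in\alpha}U_j$.
\item[ii)] If $\tau$ acts on $\bV_\alpha$, then $U_\alpha^{\min}(\tau\bv)=\tau U_\alpha$. In particular, $\tau\bv=0$ if and only if $\tau$ vanishes on $U_\alpha$. If $\tau$ acts on $\bV_{D\setminus\alpha}$, then $U_\alpha^{\min}(\tau\bv)\subset U_\alpha$.
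\item[iii)] Ranks are preserved by tensor products of injective maps and by extensions of the field.
\end{enumerate}

A \emph{dimension partition tree} $T_D$ has root $D$, its leaves are the singletons, and the sons of every other vertex form a non-trivial partition of it. For a tuple $\mathfrak r=(r_\alpha)_{\alpha\in T_D}$ of positive integers with $r_D=1$, let
\[
\FT_{\mathfrak r}(\bV_D,T_D)=\{\bv\in\bV_D: r_\alpha(\bv)=r_\alpha\text{ for all }\alpha\in T_D\}.
\]
The tuple is \emph{admissible} if this set is non-empty.

We recall the usual parametrisation for $V_j=\K^{r_j}$. Each vertex $\alpha$ that is not a leaf carries a \emph{core}. This is a tensor with one mode of size $r_\beta$ for each son $\beta$ and, if $\alpha\ne D$, one mode of size $r_\alpha$. A core has \emph{full rank} if its rank at each mode equals the size of that mode. The set $\FT_{\mathfrak r}(\bV_D,T_D)$ consists exactly of the contractions of full-rank cores along the tree. Indeed, bases of the minimal subspaces provide cores, and a rank-deficient core would lower one of the ranks. Conversely, for full-rank cores, induction shows that the $r_\alpha$ tensors on either side of the edge above $\alpha$ are independent. By \cite{CK}, a full-rank core exists if and only if each mode size is at most the product of the others.

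For Euclidean spaces over $\mathbb{R}$ or $\mathbb{C}$, let $\sigma(\bv,T_D)$ be the smallest non-zero singular value among the matricisations of $\bv/\|\bv\|$ at the vertices of $T_D$.

\begin{proposition}\label{onetree}
Let $V_j=\K^{r_j}$. If $\FT_{\mathfrak r}(\bV_D,T_D)$ is non-empty, then it contains a tensor $\bv$ with integer entries. If all ranks are at most three, one can achieve $\sigma(\bv,T_D)\ge3^{-9d}$.
\end{proposition}

\begin{proof}
For a full-rank core with $k$ modes, choose a non-vanishing maximal minor at each mode. The product of these minors is a non-zero integer polynomial of degree at most $k$ in each entry. So there is a full-rank core with entries in $\{0,\dots,k\}$. If the ranks are at most three, its norm is at most $k3^{k/2}\le3^k$. The cores have at most $3d$ modes in total, hence $\|\bv\|\le3^{3d}$. By the Cauchy--Binet formula, the product of the non-zero singular values of an integer matrix is at least one. Therefore $\sigma(\bv,T_D)\ge\|\bv\|^{-3}$.
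\end{proof}

The field is also irrelevant for ranks at most two, whatever the number of trees.

\begin{proposition}\label{ranktwo}
For every non-zero $\bv\in\bV_D$ there is a tensor $\bw\in(\mathbb{Q}^2)^{\otimes d}$ such that $r_\alpha(\bw)=r_\alpha(\bv)$ for all $\alpha\subset D$ with $r_\alpha(\bv)\le2$.
\end{proposition}

\begin{proof}
Write $\bv=\bigotimes_\gamma\bv_\gamma$ over a partition of $D$ with as many blocks as possible. Then $r_\alpha(\bv)=\prod_\gamma r_{\alpha\cap\gamma}(\bv_\gamma)$, and the factor of $\gamma$ exceeds one exactly when $\emptyset\ne\alpha\cap\gamma\ne\gamma$. Replace each $\bv_\gamma$ by $(1,0)^{\otimes\gamma}+(0,1)^{\otimes\gamma}$. Every factor exceeding one becomes two, and the claim follows.
\end{proof}

\section{The pair of trees associated with a polynomial system}\label{sec:trees}

\begin{definition}[Standard system]
A \emph{standard system} in the unknowns $z_1,\dots,z_m$ consists of $z_1=1$ and finitely many equations of the forms $z_l=z_h+z_i$ and $z_l=z_hz_i$, one of which is $z_2=z_1+z_1$. Its \emph{size} is the number of unknowns plus the number of equations. Its set of solutions in $\K^m$ is denoted by $X(\K)$, or simply $X$.
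\end{definition}

Every finite system of integer polynomial equations becomes a standard system when one adds an unknown for each intermediate result in the evaluation of the polynomials. A subtraction is written as an addition, and $z_h=0$ as $z_1=z_h+z_1$. This takes polynomial time. The new unknowns are polynomials in the old ones, so the solution sets are isomorphic.

Fix a standard system. We introduce \emph{point labels} $P_1,P_2,P_3$ and $A_i,B_i,C_i$ for $1\le i\le m$, together with a separate point label $Q$ for each equation $z_l=z_h+z_i$. Let $e_1,e_2,e_3$ be the standard basis of $\K^3$. For $z\in\K^m$ with $z_1=1$, each point label $p$ is given a non-zero vector $p(z)$:
\begin{gather*}
P_k(z)=e_k,\qquad A_i(z)=(z_i,0,1),\qquad B_i(z)=(0,z_i,1),\\
C_i(z)=(-1,z_i,0),\qquad Q(z)=(z_h,z_i,1).
\end{gather*}
There are two more labels, $S_1$ and $S_2$.

Next we define a family $\cE$ of pairs and triples of labels. The symbol $[p,p';q]$ stands for the two sets $\{p,p'\}$ and $\{p,p',q\}$. They will express that $p$ and $p'$ are distinct projective points and that $q$ lies on the line through them. The family $\cE$ consists of the following sets.
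\begin{enumerate}
\item[(E1)] All pairs contained in $\{P_1,P_3,A_1,A_2\}$, in $\{P_2,P_3,B_1,B_2\}$ or in $\{P_1,P_2,C_1,C_2\}$.
\item[(E2)] For $1\le i\le m$, the pair $\{P_1,A_i\}$ and
\[
[P_1,P_3;A_i],\quad[P_2,P_3;B_i],\quad[P_1,P_2;C_i],\quad[A_i,C_1;B_i],\quad[A_1,B_i;C_i].
\]
\item[(E3)] For each equation $z_l=z_hz_i$, the sets $[A_h,C_i;B_l]$. For each equation $z_l=z_h+z_i$ with label $Q$, the sets $[A_h,P_2;Q]$, $[B_i,P_1;Q]$ and $[Q,C_1;B_l]$.
\item[(E4)] The pairs $\{S_1,S_2\}$, $\{S_1,B_1\}$, $\{S_2,A_1\}$ and $\{S_i,P_k\}$ for $i=1,2$, $k=1,2,3$.
\end{enumerate}
The following lemma is von Staudt's construction. We write $x\parallel y$ for proportional non-zero vectors.

\begin{lemma}\label{staudt}
(a) If $z\in X$, then for every set $E$ in (E1)--(E3) the vectors $p(z)$, $p\in E$, span a two-dimensional space.

(b) Let non-zero vectors $x_p\in\K^3$, indexed by the point labels, have this spanning property. Assume $x_{P_k}\parallel e_k$, $x_{A_1}\parallel(1,0,1)$ and $x_{B_1}\parallel(0,1,1)$. Then there is $z\in X$ with $x_p\parallel p(z)$ for all $p$.
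\end{lemma}

\begin{proof}
Omitting the argument $z$, we have
\begin{gather*}
B_i=A_i+z_iC_1,\qquad C_i=B_i-A_1,\qquad Q=A_h+z_iP_2=B_i+z_hP_1,\\
A_h+z_hC_i=(0,z_hz_i,1),\qquad Q+z_hC_1=(0,z_h+z_i,1).
\end{gather*}
The two vectors of each listed pair are independent whenever $z_1=1$ and $z_2=2$. This gives (a).

For (b), the vector $x_{A_i}$ lies in $\spn\{e_1,e_3\}$ and is not proportional to $e_1$. So $x_{A_i}\parallel(z_i,0,1)$ for a unique $z_i$, and $z_1=1$. Now take $x_{C_1}$, the $x_{B_i}$, the $x_{C_i}$ and the $x_Q$, in this order. By (E2) and (E3), each lies in two distinct planes that are already determined, and so it is proportional to $p(z)$. Finally, the conditions $[A_h,C_i;B_l]$ and $[Q,C_1;B_l]$ give $z_l=z_hz_i$ and $z_l=z_h+z_i$, by the last two identities above.
\end{proof}

A label occurs in many sets of $\cE$, whereas an index belongs to only one block of a partition. We therefore represent each label by many indices. Every label $p$ belongs to at least two sets of $\cE$, and we order these sets cyclically.

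\begin{definition}[The two trees]\label{trees}
The set $D$ contains three indices $(p,E)^-$, $(p,E)^0$, $(p,E)^+$ for each $E\in\cE$ and $p\in E$. These indices have \emph{label} $p$, and the label of $j\in D$ is denoted by $p_j$. The trees $T_D$ and $T'_D$ have depth two, and all their leaves have rank two. The sons of the root of $T_D$ are
\begin{itemize}
\item the triples $\{(p,E)^-,(p,E)^0,(p,E)^+\}$, with rank two.
\end{itemize}
The sons of the root of $T'_D$ are
\begin{itemize}
\item the \emph{links} $\{(p,E)^+,(p,E')^-\}$, where $E'$ follows $E$ in the cyclic order for $p$, with rank two;
\item the blocks $\{(p,E)^0:p\in E\}$ for $E\in\cE$, with rank three.
\end{itemize}
These ranks form the tuples $\mathfrak r$ and $\mathfrak r'$, and $\cF$ is the set \eqref{F}.
\end{definition}

We have $d\le9\,\#\cE$, which is at most an absolute constant times the size of the system. The construction does not depend on the field. From now on $\dim V_j\ge2$ for all $j$. Each of the two tuples is then admissible for its own tree, by the criterion in Section~\ref{sec:prelim}.

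\section{Tensors defined by commutative algebras}\label{sec:alg}

Algebras in this section are finite-dimensional, commutative and unital, and subalgebras contain the unit. A linear functional $\lambda$ on an algebra $\cR$ is \emph{non-degenerate} if the bilinear form $\lambda(fg)$ is. Given such a functional and two-dimensional subalgebras $\cR_j$, $j\in D$, the multilinear form
\begin{equation}\label{form}
\mathbf t\big((f_j)_{j\in D}\big)=\lambda\Big(\prod_{j\in D}f_j\Big),\qquad f_j\in\cR_j,
\end{equation}
is a tensor in $\bigotimes_j\cR_j^*$. Let $\cR_\alpha$ be the subalgebra generated by the $\cR_j$ with $j\in\alpha$.

\begin{lemma}\label{ranks}
The rank $r_\alpha(\mathbf t)$ is the rank of the form $\lambda(fg)$ on $\cR_\alpha\times\cR_{D\setminus\alpha}$. If $\cR_{D\setminus\alpha}=\cR$, it equals $\dim\cR_\alpha$.
\end{lemma}

\begin{proof}
Multiplication maps $\bigotimes_{j\in\alpha}\cR_j$ onto $\cR_\alpha$, and likewise for $D\setminus\alpha$. The matricisation of $\mathbf t$ is the pull-back of $\lambda(fg)$ under these two surjections.
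\end{proof}

\begin{example}\label{model}
Give $\K^3$ the componentwise product, and let
\[
\cR^\circ=\K^3\oplus\varepsilon\K^3,\qquad\varepsilon^2=0,\qquad\lambda^\circ(x+\varepsilon y)=y_1+y_2+y_3 .
\]
The functional $\lambda^\circ$ is non-degenerate. Fix $z\in\K^m$ with $z_1=1$. To an index with point label $p$ assign the subalgebra with basis $(1,\varepsilon p(z))$. To an index with label $S_i$ assign the subalgebra with basis $(1-e_i,e_i)$. The subalgebras of $S_1,S_2,P_1,P_2,P_3$ generate $\cR^\circ$.

Choose independent vectors $a_j,b_j\in V_j$ and identify them with the dual basis of $\cR_j^*$. Let $J_i$ be the set of indices with label $S_i$, and let $J=D\setminus(J_1\cup J_2)$. Put $\ba_\alpha=\bigotimes_{j\in\alpha}a_j$ and $\bb_\alpha=\bigotimes_{j\in\alpha}b_j$. Then \eqref{form} becomes
\begin{equation}\label{normal}
\bv(z;a,b)=\sum_{j\in J}\Gamma(p_j(z))\otimes b_j\otimes\ba_{J\setminus\{j\}},
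\end{equation}
where $\Gamma:\K^3\to\bV_{J_1\cup J_2}$ is the injective linear map
\[
\Gamma(y)=y_1\,\bb_{J_1}\otimes\ba_{J_2}+y_2\,\ba_{J_1}\otimes\bb_{J_2}+y_3\,\ba_{J_1}\otimes\ba_{J_2}.
\]

Each label is carried by at least six indices. So the complement of every vertex $\alpha\ne D$ of the two trees contains all labels, and the rank at $\alpha$ is $\dim\cR_\alpha$. This is two if $\alpha$ involves a single label. For $E$ in (E1)--(E3), the subalgebra is $\K+\varepsilon\spn\{p(z):p\in E\}$. For $\{S_1,S_2\}$ it is $\K^3$. For the other pairs $\{S_i,p\}$ in (E4) it is $\spn\{1,e_i,\varepsilon p(z)\}$, because $e_i\,p(z)\in\{0,p(z)\}$. By Lemma~\ref{staudt}(a), we conclude that $\bv(z;a,b)\in\cF$ for all $z\in X$.
\end{example}

We now show that $\cF$ contains nothing else. In the next two lemmas, $\bv$ is a tensor with $\dim U_j=2$ for all $j$, viewed in $\bigotimes_jU_j$. We say that an operator $\tau$ on $U_j$ \emph{passes to} the index $k$ if $\tau\bv=\tau'\bv$ for some operator $\tau'$ on $U_k$. By ii), $\tau'$ is scalar only if $\tau$ is. Recall that a non-scalar operator $\tau$ on a two-dimensional space has a cyclic vector, and that its commutant is $\K[\tau]=\K+\K\tau$.

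\begin{lemma}\label{pair}
If $r_{\{j,k\}}(\bv)=2$, then some non-scalar operator on $U_j$ passes to $k$.
\end{lemma}

\begin{proof}
Regard $U_{\{j,k\}}$ as a space of $2\times2$ matrices. If all its elements were singular, it would have a basis $x\otimes y$, $x'\otimes y'$ with $x\parallel x'$ or $y\parallel y'$. This contradicts $\dim U_j=\dim U_k=2$. So it has a basis $M_0,M_1$ with $M_0$ invertible. The matrix $M_1M_0^{-1}$ is non-scalar, and $(M_1M_0^{-1})M=M(M_0^{-1}M_1)$ holds for $M=M_0$ and $M=M_1$.
\end{proof}

\begin{lemma}\label{triple}
Let $\alpha=\{i,j,k\}$ have three elements and $r_\alpha(\bv)=2$. Let $\tau_i$ and $\tau_k$ be non-scalar operators on $U_i$ and $U_k$, each of which passes to an index outside $\alpha$. Then $\tau_i\bv\in\K[\tau_k]\bv$, and $\tau_i$ passes to $j$.
\end{lemma}

\begin{proof}
By ii), both operators leave the two-dimensional space $U_\alpha$ invariant, and neither is scalar on it. They commute, so $\tau_i$ agrees on $U_\alpha$ with a non-scalar $\tilde\tau_k\in\K[\tau_k]$. This is the first claim.

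Let $K$ be the kernel of $\tau_i-\tilde\tau_k$ in $U_i\otimes U_k$. It is invariant under $\tau_i$, and $U_\alpha\subset K\otimes U_j$. Its elements are the matrices $M$ with $\tau_iM=M\tilde\tau_k^{\mathsf T}$. Such a matrix is determined by its value at a cyclic vector of $\tilde\tau_k^{\mathsf T}$, so $\dim K\le2$.

Choose $\bu$ such that $\bu,\tau_i\bu$ is a basis of $U_\alpha$. If $\bu\in K\otimes\K x$ for some $x\in U_j$, then $U_\alpha\subset K\otimes\K x$, which contradicts $\dim U_j=2$. Thus $\bu\in K\otimes U_j$ is an invertible $2\times2$ matrix, and $\tau_i\bu=\tau_j\bu$ for some operator $\tau_j$ on $U_j$. Since $\tau_i$ and $\tau_j$ commute, they also agree at $\tau_i\bu$. Hence they agree on $U_\alpha$.
\end{proof}

\begin{proposition}\label{toalgebra}
Let $\bv\in\cF$. There are an algebra $\cR$, a non-degenerate functional $\lambda$, and two-dimensional subalgebras $\cR_p$ indexed by the labels and generating $\cR$, with the following properties.
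\begin{enumerate}
\item[(a)] Under suitable isomorphisms $U_j\cong\cR_{p_j}^*$, the tensor $\bv$ is the form \eqref{form} with $\cR_j=\cR_{p_j}$.
\item[(b)] For every $E\in\cE$, the $\cR_p$ with $p\in E$ generate a subalgebra of dimension three.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a label $p$. Lemma~\ref{pair} provides non-scalar operators at the two ends of each link, with the same action on $\bv$. The two ends lie in different triples of $T_D$, so Lemma~\ref{triple} applies to every triple with label $p$. It shows that the operator at $(p,E)^-$ passes to $(p,E)^0$, and that it acts on $\bv$ as an affine function of the operator at $(p,E)^+$, hence of the operator at $(p,E')^-$. Following the cyclic order, we find that it passes to every index with label $p$. Thus there are non-scalar operators $\tau_j$ on $U_j$, $j\in D$, such that
\[
\tau_j\bv=\tau_k\bv\quad\text{whenever }p_j=p_k .
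\]

Let $\cR$ be the quotient of the commutative algebra $\bigotimes_j\K[\tau_j]$ by the ideal $\{f:f\bv=0\}$. By ii), each $\K[\tau_j]$ embeds in $\cR$. Its image depends only on $p_j$, and we call it $\cR_{p_j}$.

Choose $\varphi_j\in U_j^*$ such that $f\mapsto\varphi_j\circ f$ is an isomorphism from $\K[\tau_j]$ onto $U_j^*$. Put $\varphi=\bigotimes_j\varphi_j$ and $\lambda(f)=\varphi(f\bv)$. Then (a) holds by definition. Suppose that $\lambda(gf)=0$ for all $g$. The functionals $\varphi\circ g$ exhaust the dual of $\bigotimes_jU_j$, so $f\bv=0$. Hence $\lambda$ is non-degenerate. Finally, (b) follows from Lemma~\ref{ranks} applied to the blocks of rank three.
\end{proof}

It remains to identify the algebra. The conditions (E1) make the generators with point labels nilpotent. The conditions (E4), together with the non-degeneracy of $\lambda$, prevent all the points from lying on one line. This is what allows us to avoid prescribing a rank four.

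\begin{proposition}\label{identify}
For an algebra as in Proposition~\ref{toalgebra}, there are $z\in X$ and an isomorphism $\cR\cong\cR^\circ$ that maps each $\cR_p$ onto the subalgebra assigned to $p$ in Example~\ref{model}.
\end{proposition}

\begin{proof}
If $\{p,p'\}\in\cE$, then $\cR_p\ne\cR_{p'}$, and the three-dimensional subalgebra that they generate is $\cR_p+\cR_{p'}$. So a condition $[p,p';q]$ implies
\begin{equation}\label{inline}
\cR_q\subset\cR_p+\cR_{p'} .
\end{equation}
By completing the square, choose $t_p\in\cR_p\setminus\K$ with $t_p^2\in\K$.

\emph{Step 1: the products of the $t_{P_k}$ vanish.} Put $s=t_{P_1}$ and $t=t_{P_3}$. Then $1,s,t$ are independent and $st=c_0+c_1s+c_2t$ with scalars $c_i$. By \eqref{inline} and (E1), the algebras $\cR_{A_1}$ and $\cR_{A_2}$ have the form $\K+\K(s+\mu t)$ for two different non-zero values of $\mu$. Since
\[
(s+\mu t)^2\equiv2\mu(c_1s+c_2t)\pmod{\K},
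\]
both values satisfy $c_2=\mu c_1$. Hence $c_1=c_2=0$. Now $s^2t=c_0s$ and $t^2s=c_0t$, where $s^2$ and $t^2$ are scalars. It follows that $s^2=t^2=st=0$.

The same argument applies to the other two quadruples in (E1). Thus $N=\spn\{t_{P_1},t_{P_2},t_{P_3}\}$ satisfies $N^2=0$. By \eqref{inline}, we have $\cR_p\subset\K+N$ for every point label $p$. Since $t_p^2\in\K$, this gives $t_p\in N$.

\emph{Step 2: the $t_{P_k}$ are independent.} Let $\{S_i,p\}\in\cE$ with $p$ a point label, and put $s=t_{S_i}$, $t=t_p$. Multiplying $st=c_0+c_1s+c_2t$ by $t$ gives $c_0t+c_1st=0$. If $c_1\ne0$, then $st\in\K t$. If $c_1=0$, then $c_0=0$ and again $st\in\K t$. So
\begin{equation}\label{eigen}
t_{S_i}t_p\in\K t_p .
\end{equation}
In particular, each $t_{P_k}$ is an eigenvector of all the generators of $\cR$. Thus $ft_{P_k}=\chi_k(f)t_{P_k}$ for all $f\in\cR$, where $\chi_k:\cR\to\K$ is an algebra homomorphism.

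The functional $f\mapsto\lambda(ft_{P_k})$ is a multiple of $\chi_k$. If $\chi_k=\chi_l$ with $k\ne l$, non-degeneracy would give $t_{P_k}\parallel t_{P_l}$, contrary to (E1). So the three homomorphisms are distinct. They are therefore linearly independent, and so are the eigenvectors $t_{P_k}$.

\emph{Step 3: the algebra.} Put $\mathcal S=\cR_{S_1}+\cR_{S_2}$, a subalgebra of dimension three. By Step 2, $N$ is an ideal, so $\cR=\mathcal S+N$. The $\chi_k$ vanish on $N$, hence $(\chi_1,\chi_2,\chi_3)$ maps $\mathcal S$ isomorphically onto $\K^3$. Together with $t_{P_k}\mapsto\varepsilon e_k$, this defines an isomorphism $\cR\cong\cR^\circ$.

For each point label write $t_p=\varepsilon x_p$. By \eqref{inline} and (E1), we can rescale $t_{P_1}$ and $t_{P_2}$ so that $x_{A_1}\parallel(1,0,1)$ and $x_{B_1}\parallel(0,1,1)$. Property (b) of Proposition~\ref{toalgebra} and Lemma~\ref{staudt}(b) give $z\in X$ with $x_p\parallel p(z)$ for all $p$. By \eqref{eigen} for $\{S_1,B_1\}$, the last two coordinates of $t_{S_1}\in\K^3$ agree, so $\cR_{S_1}=\K+\K e_1$. Likewise, $\{S_2,A_1\}$ gives $\cR_{S_2}=\K+\K e_2$.
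\end{proof}

\section{The geometry of the intersection}\label{sec:geo}

We can now classify the tensors in $\cF$.

\begin{theorem}\label{main}
Consider a standard system and the trees and ranks of Definition~\ref{trees}. Let $\K$ be a field of characteristic zero, and let the $V_j$ be vector spaces over $\K$ of dimension at least two. Then
\[
\cF=\{\bv(z;a,b):z\in X(\K),\ a_j,b_j\in V_j\text{ independent for all }j\in D\}.
\]
The point $z$ is determined by the tensor. The resulting map $\xi:\cF\to X(\K)$ is surjective, and its fibres are the orbits of $\prod_j\mathrm{GL}(V_j)$.
\end{theorem}

\begin{proof}
One inclusion is Example~\ref{model}. Let $\bv\in\cF$. By Propositions~\ref{toalgebra} and~\ref{identify}, it is the form \eqref{form} for the subalgebras of Example~\ref{model}, some $z\in X$, and some non-degenerate functional $\lambda$ on $\cR^\circ$. We have $\lambda(f)=\lambda^\circ(uf)$ for a unit $u=x(1+\varepsilon y)$. The factorisation
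\[
u=(x_1,x_3,x_3)\cdot(1,x_2/x_3,1)\cdot\prod_{k=1}^3(1+y_k\varepsilon e_k)
\]
writes $u$ as a product of units of the subalgebras of $S_1,S_2,P_1,P_2,P_3$. Multiplication by each factor is a change of basis at one index with that label. So we may replace $\lambda$ by $\lambda^\circ$, and $\bv$ has the form \eqref{normal}.

To recover $z$, let $j\ne k$ be indices in $J$ with the same label. By \eqref{normal},
\begin{equation}\label{pencil}
U_{\{j,k\}}=\spn\{a_j\otimes a_k,\ a_j\otimes b_k+b_j\otimes a_k\}.
\end{equation}
The only elementary tensors in this space are the multiples of $a_j\otimes a_k$. Thus $\bv$ determines the line $\K a_j$. Contraction with a non-zero functional on $U_j$ that vanishes at $a_j$ then determines the line $\K\,\Gamma(p_j(z))$. Since $A_i(z)=e_3+z_ie_1$, the number $z_i$ is a cross-ratio of the four lines with labels $P_1,P_3,A_1,A_i$. Hence $\xi$ is well defined. Its fibres are the orbits because $\mathrm{GL}(V_j)$ acts transitively on independent pairs.
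\end{proof}

We turn to tensor Banach spaces. Two subsets of Banach spaces are \emph{analytically isomorphic} if there are mutually inverse bijections between them that extend analytically to open neighbourhoods.

\begin{theorem}\label{banach}
In Theorem~\ref{main}, let $\K$ be $\mathbb{R}$ or $\mathbb{C}$ and let the $V_j$ be Banach spaces. Let $\|\cdot\|_D$ be a norm on $\bV_D$ that makes the tensor product map continuous and is not weaker than the injective norm. View $\cF$ as a subset of the completion. Then every point of $\cF$ has a neighbourhood in $\cF$ that is analytically isomorphic to an open subset of $X\times Z$, where $Z$ is a Banach space, by a map whose first component is $\xi$. Moreover, for fixed $a$ and $b$, the affine map $z\mapsto\bv(z;a,b)$ embeds $X$ as a retract of $\cF$.
\end{theorem}

\begin{proof}
Fix $\bar\bv=\bv(\bar z;\bar a,\bar b)\in\cF$. We first reduce to $V_j=\K^2$, as in the Tucker charts of \cite{FHN19}. Choose continuous linear maps $\pi_j:V_j\to\K^2$ that send $\bar a_j,\bar b_j$ to the standard basis. Applying $\pi_k$ at all $k\ne j$ is continuous, by the bound on the injective norm. Two suitable components of the result are the columns of a map $H_j(\bw)\in\mathcal L(\K^2,V_j)$, which is linear and continuous in $\bw$ and for which $\pi_jH_j(\bar\bv)$ is invertible.

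If $\bw$ is near $\bar\bv$ and has leaf ranks two, then $h_j=H_j(\bw)(\pi_jH_j(\bw))^{-1}$ is the inverse of the restriction of $\pi_j$ to $U_j^{\min}(\bw)$. Hence
\[
\bw=\Big(\bigotimes_jh_j\Big)\bu,\qquad\bu=\Big(\bigotimes_j\pi_j\Big)\bw .
\]
This correspondence is analytic in both directions, each $h_j$ varies freely in the closed affine space $\{h:\pi_jh=id\}$, and $\bu$ has the same ranks as $\bw$. So we may assume $V_j=\K^2$, $\bar a_j=(1,0)$ and $\bar b_j=(0,1)$.

Let $\omega$ collect the following parameters: vectors $a_j=(1,\eta_j)$ and $b_j=(\theta_j,1)$, where $\theta_j=0$ for $j\in J$; a vector $c\in\K^3$; a matrix $\Delta=\operatorname{diag}(\delta_1,\delta_2,1)$; and scalars $\mu_j$ for $j\in J$. We take $\eta_j,\theta_j,c$ near zero and $\delta_i,\mu_j$ near one. Put
\begin{equation}\label{chart}
\Phi(z,\omega)=\by_0\otimes\ba_J+\sum_{j\in J}\by_j\otimes b_j\otimes\ba_{J\setminus\{j\}},
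\end{equation}
with $\by_0=\Gamma(c)$ and $\by_j=\mu_j\Gamma(\Delta p_j(z))$. This tensor has the form $\bv(z;a,b')$. Indeed, $\mu_j$ and $\Delta$ are absorbed by rescaling some of the $b_k$, and $c$ by adding a multiple of $a_j$ to $b_j$ at three indices with labels $P_1,P_2,P_3$. So $\Phi(z,\omega)\in\cF$ and $\xi(\Phi(z,\omega))=z$ for $z\in X$.

Conversely, let $\bw=\bv(z;a',b')$ be near $\bar\bv$, where we only assume $z_1=1$. We show that $\bw=\Phi(z,\omega)$, where $z$ and $\omega$ are unique and are given by rational functions of $\bw$ that are regular at $\bar\bv$.

For $j,k$ as in \eqref{pencil}, two fixed contractions of $\bw$ give a basis $M_0,M_1$ of $U^{\min}_{\{j,k\}}(\bw)$, with $M_0$ near $\bar a_j\otimes\bar b_k+\bar b_j\otimes\bar a_k$ and $M_1$ near $\bar a_j\otimes\bar a_k$. By \eqref{pencil}, the quadratic polynomial $\det(M_1+sM_0)$ has a double root. This root is the zero of the derivative, so it is rational in $\bw$. The corresponding matrix is a multiple of $a'_j\otimes a'_k$ and is near $\bar a_j\otimes\bar a_k$. Thus $a'_j\parallel(1,\eta_j)$, where $\eta_j$ is a quotient of two of its entries.

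Expanding $\bw$ in the bases $(a_j,b_j)$, $j\in J$, now gives an expression \eqref{chart} whose coefficients $\by_0,\by_j$ are rational in $\bw$. For the labels $P_1$ and $P_2$, the coefficient $\by_j$ is a multiple of $\bb'_{J_1}\otimes\ba'_{J_2}$ and of $\ba'_{J_1}\otimes\bb'_{J_2}$, respectively. Quotients of their entries give $\eta_k$ and $\theta_k$ for $k\notin J$, with $a_k\parallel a'_k$ and $b_k\parallel b'_k$. Consequently $\by_0=\Gamma(c)$ and $\by_j=\mu_j\Gamma(\Delta p_j(z))$ for suitable $c,\Delta,\mu_j$. Cramer's rule gives $c$ and the vectors $\mu_j\Delta p_j(z)$. The labels $A_1,B_1$ determine $\Delta$, and the labels $A_i$ determine $z$. Finally, each $p(z)$ has a constant coordinate $\pm1$, which determines $\mu_j$. No denominator vanishes at $\bar\bv$.

By Theorem~\ref{main}, this applies to all $\bw\in\cF$ near $\bar\bv$, and the local statement follows. In particular, $\xi$ is continuous. As $\xi(\bv(z;a,b))=z$, the last assertion holds.
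\end{proof}

\begin{example}
Every singularity of an algebraic set defined over $\mathbb{Z}$ occurs in some $\cF$, up to a smooth factor. For $xy=0$, the set $\cF$ has two crossing branches and is not a manifold. Over $\mathbb{R}$, every finite simplicial complex is a retract of some $\cF$. To see this, take one unknown $x_i$ for each vertex, the equation $\sum x_i^2=1$, and the equations $\prod_{i\in I}x_i=0$ for all non-faces $I$. Taking absolute values retracts the solution set onto a copy of the complex.
\end{example}

\begin{remark}[Binary trees]\label{binary}
The same set $\cF$ is the intersection of two formats on binary trees with ranks at most six. Inside each three-element son of a root, add a vertex with two elements. For a block coming from $[p,p';q]$, choose the two indices with labels $p,p'$. On $\cF$ the new vertices have rank two in $T_D$ and rank three in $T'_D$.

Next, order the sons of each root and add the unions of the initial segments. Choose the order so that the first five sons, and also the last five, are blocks with the single labels $S_1,S_2,P_1,P_2,P_3$. For such a union $\alpha$, the subalgebras $\cR_\alpha$ and $\cR_{D\setminus\alpha}$ of $\cR^\circ$ do not depend on $z$. By Lemma~\ref{ranks}, the rank at $\alpha$ is then a constant, at most six and independent of the field. Prescribing it does not change $\cF$.
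\end{remark}

\subsection{On admissible ranks}

Call $\mathfrak r$ and $\mathfrak r'$ \emph{compatible over $\K$} if the set \eqref{F} is non-empty for some vector spaces over $\K$. Theorem~\ref{main} has the following consequence.

\begin{corollary}\label{fields}
For every $f\in\mathbb{Z}[x]$ there are two trees of depth two, with ranks at most three, such that the ranks are compatible over a field $\K$ of characteristic zero if and only if $f$ has a root in $\K$.
\end{corollary}

For $f=x^2+1$ we obtain ranks that are attained by a complex tensor and by no real tensor. By Propositions~\ref{onetree} and~\ref{ranktwo}, this cannot happen for one tree, or for any number of trees with ranks at most two. A tree of depth one only prescribes leaf ranks. Thus the number of trees, their depth and the bound three in Theorem~\ref{main} are all optimal.

For $\K=\mathbb{R}$ or $\mathbb{C}$, let $\exists\K$ be the class of decision problems that reduce in polynomial time to the solvability over $\K$ of a system of integer polynomial equations. For the upper bound below we use the Witness Theorem \cite[Chapter 7]{BCSS}. It concerns a polynomial $F\in\mathbb{Z}[x_1,\dots,x_s,t_1,\dots,t_l]$ computed from $1$ and the variables by $L$ ring operations, and an integer $N$ with $\log N\ge4(s+l)L^2+4L$. It states that for every $x\in\overline{\mathbb{Q}}{}^{\,s}$ there is $w\in\{2^N,x_1^N,\dots,x_s^N\}$ such that
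\begin{equation}\label{witness}
F\big(x;w,w^N,\dots,w^{N^{l-1}}\big)=0
\end{equation}
holds only if $F(x;\cdot)$ is the zero polynomial.

\begin{theorem}\label{hard}
Let $\K$ be $\mathbb{R}$ or $\mathbb{C}$. Deciding compatibility over $\K$ is $\exists\K$-hard for two trees of depth two with ranks at most three. It is $\exists\K$-complete for two binary trees with ranks at most six.
\end{theorem}

\begin{proof}
The constructions of Definition~\ref{trees} and Remark~\ref{binary} take polynomial time, so hardness follows from Theorem~\ref{main}.

For membership, consider two binary trees. We may assume that their leaf ranks agree and that $V_j=\K^{r_j}$. Let $x$ list the entries of the cores for both trees. Full rank of the cores is expressed by the existence of one-sided inverses of their matricisations. Let $F(x;t)$ be the difference of the two contracted tensors, evaluated as multilinear forms at vectors with entries $t$. Contraction from the leaves computes $F$ with polynomially many operations.

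Take for $N$ the least power of two allowed by the Witness Theorem, and impose \eqref{witness} for all $s+1$ values of $w$. Repeated squaring gives a system of polynomial size. It has a solution if the ranks are compatible. Conversely, a solvable system has a solution in the algebraic numbers of $\K$. For this solution $F(x;\cdot)=0$, so the two tensors coincide.
\end{proof}

\subsection{On tangent spaces and singular values}

The Dirac--Frenkel principle is formulated in \cite{FHN} with a tangent space that is an intersection of tangent spaces. Its error analysis in Euclidean spaces involves the inverse of the smallest non-zero singular value \cite{LRSV}. The last theorem shows that both ingredients cause difficulties for two trees, even when the intersection is smooth.

\begin{theorem}\label{lower}
Let $\K$ be $\mathbb{R}$ or $\mathbb{C}$, and let $V_j=\K^2$ with Euclidean norms. There is an absolute constant $C$ with the following property. For every $n\ge1$, each of the statements below holds for some pair of trees of depth two, with $d\le Cn$ and ranks at most three, for which $\cF$ is a non-empty analytic manifold.
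\begin{enumerate}
\item[(a)] There are polynomial curves $\bv(t)$ in $\FT_{\mathfrak r}(\bV_D,T_D)$ and $\bw(t)$ in $\FT_{\mathfrak r'}(\bV_D,T'_D)$, and a constant $\kappa>0$, such that for small $t$
\[
\|\bv(t)-\bw(t)\|=|t|^{2^n},\qquad\operatorname{dist}(\bv(t),\cF)\ge\kappa|t| .
\]
In particular, $\dot\bv(0)$ is tangent to both formats but not to $\cF$.
\item[(b)] Every $\bv\in\cF$ satisfies $\sigma(\bv,T'_D)\le2^{-2^{n-1}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases we use a standard system of size $O(n)$ with exactly one solution. Then $\cF$ is a non-empty analytic manifold by Theorem~\ref{banach}.

(a) Besides $z_1,z_2$, take unknowns $x_0,\dots,x_n$ with the equations $x_{i+1}=x_i^2$ and $z_1=x_n+z_1$. Let $z(t)$ be given by $z_1=1$, $z_2=2$ and $x_i=t^{2^i}$. It satisfies every equation except possibly the last. Let $a_j,b_j$ be the standard basis and put $\bv(t)=\bv(z(t);a,b)$. By the computation in Example~\ref{model}, this tensor has the prescribed rank at every vertex of both trees, except possibly at the block of $E=\{Q,C_1,B_1\}$, where $Q$ is the label of the last equation.

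Define $\bw(t)$ by replacing $Q(z(t))=(t^{2^n},1,1)$ with $(0,1,1)$ in the single term of \eqref{normal} with $j=(Q,E)^0$. By Lemma~\ref{ranks}, the block of $E$ now has rank three, and the other ranks in $T'_D$ are unchanged. Also $\|\bv(t)-\bw(t)\|=|t|^{2^n}$.

The proof of Theorem~\ref{banach} gives an analytic map near $\bv(0)$ that takes the value $z(t)$ at $\bv(t)$ and the value $z(0)$ on $\cF$. This map is locally Lipschitz and $\|z(t)-z(0)\|\ge|t|$. The bound on the distance follows.

(b) Take $m=n+2$ and the equations $z_{i+1}=z_i^2$ for $2\le i<m$, so that $z_m=2^{2^n}$. Let $\bv\in\cF$ have norm one and put $\sigma=\sigma(\bv,T'_D)$. Start from \eqref{normal} and apply the Gram--Schmidt process to each pair $(a_j,b_j)$, $j\in J$. Then $\bv$ takes the form of the right-hand side of \eqref{chart}, with $a_j,b_j$ orthonormal, $\by_j\parallel\Gamma(p_j(z))$ and $\|\by_j\|\le1$.

Let $s(p,q)$ be the sine of the angle between the lines spanned by $\Gamma(p(z))$ and $\Gamma(q(z))$. Suppose that $\{p,q\}\in\cE$ is a pair of point labels, with block $\{j,k\}$. In the orthonormal bases, the matricisation at $\{j,k\}$ has rank three and exactly three non-zero rows. Two of them are $\by_j\otimes\ba_{J\setminus\{j,k\}}$ and $\by_k\otimes\ba_{J\setminus\{j,k\}}$. Hence
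\[
\sigma\le\min_{\mu\in\K}\|\by_j-\mu\by_k\|\le s(p,q).
\]
This applies to $\{P_1,A_m\}$ and to $\{P_3,A_1\}$. The sine of the angle between $x$ and $y$ is $\|x\wedge y\|/(\|x\|\|y\|)$, and $A_i(z)=e_3+z_ie_1$. Therefore
\[
2^{2^n}=|z_m|=\frac{s(P_3,A_m)\,s(P_1,A_1)}{s(P_1,A_m)\,s(P_3,A_1)}\le\sigma^{-2},
\]
which proves (b).
\end{proof}

In case (b), Proposition~\ref{onetree} shows that each of the two formats, taken alone, contains a unit tensor whose non-zero singular values at all vertices are at least $3^{-9d}$. The doubly exponential decay is caused only by their intersection.

\end{document}
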